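# Polynomial Epistemic Limits of Personalized Prediction in Latent Class Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized classifier should be more accurate than a generic one for every group that discloses its attributes. With $k$ binary attributes and no assumption on the population, checking this takes a number of samples exponential in $k$. We determine how far this limit moves under the classical latent class assumption. The population consists of a fixed number $r\ge2$ of hidden types. Within a type, the attributes are independent of one another and of the feature–label pair. Type shares and attribute probabilities are bounded away from $0$ and $1$, but the types need not be separated or identifiable. We prove that, in the worst case over classifiers, $\Theta(k^{2r-2}/\epsilon^2)$ samples are necessary and sufficient to test for a small gain $\epsilon$ in all $2^k$ groups. The minimax mean-squared error for the benefit of personalization is $\Theta(\min\{1,k^{2r-2}/n\})$. The constants depend only on $r$ and the probability bounds, and there are no logarithmic factors. The number of auditable attributes therefore rises from order $\log n$ to order $n^{1/(2r-2)}$, and no further. With three types, each at least 20% of the population, $8\times10^9$ samples can still be too few to verify a 1% gain with 128 attributes.

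## 1 Introduction

People who give personal information to a model expect better predictions in exchange. Monteiro Paes, Long, Ustun and Calmon [1] measure this through the *benefit of personalization* (BoP), the least accuracy gain over all groups. They show that the BoP can be audited only when the number of attributes is at most logarithmic in the sample size. They remark that assumptions on the data may relax this limit, but do not say by how much.

Their hard instance hides a single group that behaves unlike all others. A practitioner may object that symptoms and test results are noisy signs of a few underlying conditions, so that data on one group are informative about the rest. The latent class model [4] is the standard formalization of this view.

We find the order of the limit under that model. It is polynomial in $k$, and its degree grows by two with each type. The obstruction is also different from that of [1]. In Table 1 no type is rare and every attribute is close to a fair coin. Weak evidence about the type accumulates across attributes, however, and decides the sign of the gain in an extreme group that the audit almost never samples.

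| Population | Type shares | $\Pr(G_i=1)$ by type | Gain by type | BoP |
|---|---|---|---|---|
| $P_+$ | 20%, 40%, 40% | .5078, .5024, .4937 | .570, .340, −.033 | above 1% |
| $P_-$ | 20%, 40%, 40% | .4922, .4976, .5063 | −.096, .134, .507 | negative |

**Table 1:** Two populations with 128 attributes that cannot be reliably distinguished from $8\times10^9$ samples. Entries are rounded; Appendix B.2 gives the exact parameters.

We make three contributions, all for the populations of Definition 1.

1. We prove that testing requires $\Omega(k^{2r-2}/\epsilon^2)$ samples in the worst case. For $r\ge3$, requiring both classifiers to be Bayes optimal under the alternative saves at most one factor of $k$.
2. We construct an estimator that recovers all $2^k$ group gains simultaneously, with squared error $O(k^{2r-2}/n)$, for every pair of classifiers. This matches the lower bound.
3. We prove the moment inequalities behind this estimator. They control a ratio of two mixtures at every point of the hypercube, including points of exponentially small probability.

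**Related Work.** Cornelis et al. [2] extend the lower bound of [1] to general losses and unequal groups. Monteiro Paes et al. [3] reduce the cost of an audit by replacing the worst group with a tail average. We keep the worst group and restrict the population. We know of no earlier minimax rate for the BoP under latent structure.

Mixtures of product distributions can be learned in total variation or Kullback–Leibler divergence [5, 6], but such guarantees do not directly control groups of tiny mass. Gordon et al. [7] recover the parameters when enough attributes separate the types, which we do not assume.

The closest techniques come from mixture estimation. Moment matching is the standard source of lower bounds there [8, 9]. For $r$ Gaussian components, the optimal rate for the mixing distribution is governed by moment $2r-1$ [9]. Wu and Yang [10] compare moments by Newton interpolation. Doss et al. [11] handle high dimensions by learning a subspace and then fitting moments inside it, and we borrow this two-stage design. Our target is different and is governed by moment $2r-2$. Binary data also reveal only multilinear moments, so projection does not give a smaller model of the same kind. We overcome this with Kergin interpolation [12, 13], decoupling by random blocks [14], and an exchange argument (Lemma 3).

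## 2 Measuring the Benefit of Personalization with Latent Types

### 2.1 Preliminaries

An auditor has $n$ i.i.d. samples of $(X,G,Y)$, with features $X$, group $G\in\mathcal G=\{0,1\}^k$ and label $Y\in\{0,1\}$. The auditor also has a fixed generic classifier $h_0(x)$ and a fixed personalized classifier $h_p(x,g)$. Define

$$z_g(x,y)=\mathbf 1[h_p(x,g)=y]-\mathbf 1[h_0(x)=y],\qquad \Delta_g=\mathbb E[z_g(X,Y)\mid G=g].$$

The BoP is $\gamma=\min_g\Delta_g$. The design in [1] assigns $\lfloor n/2^k\rfloor$ samples to each group. We sample from the population instead, since $n$ may be far below $2^k$.

### 2.2 Assumptions

**Definition 1** (Latent Class Population). Fix $r\ge2$ and $0<\kappa\le1/(4r)$, both known to the auditor. The class $\mathcal P$ contains the distributions for which there is a hidden type $J\in\{1,\dots,r\}$ such that:

- $w_j=\Pr(J=j)\ge\kappa$ for every $j$;
- given $J$, the attributes $G_1,\dots,G_k$ and the pair $(X,Y)$ are mutually independent;
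- $p_{ji}=\Pr(G_i=1\mid J=j)\in[\kappa,1-\kappa]$ for all $j,i$.

The law of $(X,Y)$ within a type is arbitrary. Write $\tau_j(g)=\mathbb E[z_g(X,Y)\mid J=j]$ and $\Phi_g(p)=\prod_i p_i^{g_i}(1-p_i)^{1-g_i}$. Bayes' rule gives

$$\Delta_g=\frac{\sum_jw_j\tau_j(g)\Phi_g(p_j)}{\sum_jw_j\Phi_g(p_j)}.\tag{1}$$

A lower bound needs the classifiers to differ. We say they *fully disagree at a point* if some $x^*$ has $h_p(x^*,g)\ne h_0(x^*)$ for every $g$.

Throughout, $\ell=2r-2$. The positive constants $c,C,\epsilon_0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $r$ and $\kappa$.

## 3 Testing with Latent Types

### 3.1 Hypothesis Testing Setup

As in [1], we test $H_0:\gamma<0$ against $H_1:\gamma\ge\epsilon$. The *total error* of a test is the sum of its worst-case Type-I and Type-II errors over $\mathcal P$. Guessing has total error $1$.

### 3.2 Matching Limits for Reliable Testing

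**Theorem 1** (Sample Complexity of Testing). *Let $k\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(i) For every pair of classifiers, if $n\ge Ck^{2r-2}/\epsilon^2$, some test has total error at most $0.1$.*

*(ii) If the classifiers fully disagree at a point and $n\le ck^{2r-2}/\epsilon^2$, every test has total error at least $0.9$.*

**Proof Sketch.** For (ii), we place the types at $r$ points of $[-1,1]$ and compare this population with its mirror image. The two agree in $2r-2$ moments. We make the gain linear in the type, so the data first differ in correlations between the gain and $2r-2$ attributes. In the extreme group these tiny differences all add with the same sign. Part (i) follows from Theorem 2. Full proofs are in Appendices B.1 and B.4.

**Corollary 1** (Epistemic Limit with Three Common Types). *Let $r=3$, $\epsilon=0.01$, $n=8\times10^9$ and $k\ge128$. If the classifiers fully disagree at a point, every test has total error above $1/2$. This holds even if every type is known to have share at least $1/5$.*

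**Classifiers Trained in Good Faith.** The generic classifier in our hard instance is not optimal. Most of the difficulty survives when it is.

**Proposition 1** (Bayes-Optimal Classifiers). *Let $r\ge3$, $k\ge2r-2$ and $0<\epsilon\le\epsilon_0$. There is a pair of classifiers for which every test has total error at least $0.9$ when $n\le ck^{2r-3}/\epsilon^2$. This holds even if $H_1$ is restricted to populations in which $h_0$ and $h_p$ are Bayes optimal for their respective inputs.*

**Rare Types.** The lower bound on type shares cannot be dropped. At a point of full disagreement, take one type with fair attributes and gain $1/2$. Add a second type with share $(2/3)^k$, attribute probabilities $3/4$ and gain $-1$. It makes up at least half of the all-ones group, so $\gamma$ falls from $1/2$ to at most $-1/4$. Yet it appears in the sample with probability at most $n(2/3)^k$.

## 4 Estimating the Benefit of Personalization

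### 4.1 Estimation Setup

A *candidate* $B$ is a choice of $w_j$ and $p_j$ satisfying Definition 1, together with arbitrary values $\tau_j(g)\in[-1,1]$. It defines gains $\Delta_g^B$ through (1). We add an index $\star$ with $z_\star=1$ and $\tau_j(\star)=1$. The auditor can evaluate every $z_g$ on every sample, whatever that sample's group. We write $\mathbb E_p$ for expectation over independent attributes with means $p$.

Split the sample into halves, with empirical averages $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$. (For $n=1$, output $0$.)

**Stage 1.** Let the *pilot* $\tilde A=(\tilde w,\tilde p,\tilde\tau)$ minimize

$$S_1(B)=\sup_{g\in\mathcal G\cup\{\star\},\ a\in\mathbb R^k,\ \|a\|\le1}\Big|\hat{\mathbb E}_1\big[z_ge^{\mathrm i\langle a,G\rangle}\big]-\sum_jw_j\tau_j(g)\,\mathbb E_{p_j}e^{\mathrm i\langle a,G\rangle}\Big|.$$

Set $o=\sum_j\tilde w_j\tilde p_j$. Choose a set $\mathcal S$ of at most $r$ groups such that every vector $\tilde\tau(g)\in\mathbb R^r$, $g\in\mathcal G$, is a combination of $\{\tilde\tau(g'):g'\in\mathcal S\}$ with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume has this property. It is a barycentric spanner in the sense of [15].

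**Stage 2.** Let $\chi$ assign each attribute independently and uniformly to one of the blocks $I_1,\dots,I_\ell$. Let $\Pi_b$ be the orthogonal projection onto the span of the vectors $(\tilde p_j-o)|_{I_b}$, where $|_I$ sets the coordinates outside $I$ to zero. Define

$$T_B(\chi,g)=\sum_jw_j\tau_j(g)\bigotimes_{b=1}^\ell\Pi_b(p_j-o),\qquad \hat T(\chi,g)=\hat{\mathbb E}_2\Big[z_g\bigotimes_{b=1}^\ell\Pi_b(G-o)\Big],$$

$$S_2(B)=\Big(1+\max_j\|p_j-o\|\Big)^{-\ell}\ \mathbb E_\chi\sum_{g\in\mathcal S\cup\{\star\}}\|T_B(\chi,g)-\hat T(\chi,g)\|.$$

Output $\hat\Delta_g=\Delta_g^B$ for a candidate $B$ minimizing $S_1(B)/\sqrt k+S_2(B)$. Both minima exist by compactness.

### 4.2 Limits of Estimating the BoP

**Theorem 2** (Minimax Estimation Error). *For all $k,n\ge1$ and every pair of classifiers,*

$$\sup_{P\in\mathcal P}\mathbb E\max_{g\in\mathcal G}(\hat\Delta_g-\Delta_g)^2\le C\min\{1,k^{2r-2}/n\}.$$

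*In particular, $\min_g\hat\Delta_g$ estimates $\gamma$ with this mean-squared error. If the classifiers fully disagree at a point, then*

$$\inf_{\hat\gamma}\sup_{P\in\mathcal P}\mathbb E(\hat\gamma-\gamma)^2\ge c\min\{1,k^{2r-2}/n\}.$$

**Proof Sketch.** The truth and the fit have $2r$ types in total. Subtracting a constant from the gains removes one of them, so $\Phi_g$ can be interpolated on the rest with degree $2r-2$. A term of degree $s$ amplifies moment errors by $k^{s/2}$. Stage 1 estimates all moments to accuracy $\sqrt{k/n}$, which suffices below the top degree. At the top degree, we show that the relevant directions and gains can be exchanged for the few measured in Stage 2, where the accuracy is $1/\sqrt n$. The full proof is in Appendix B.4.

## 5 Concluding Remarks

For fixed $r$ and $\kappa$, an audit of a latent class population can support order $(n\epsilon^2)^{1/(2r-2)}$ attributes, and in the worst case no more. The guarantee covers groups that never appear in the data.

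Our upper bound is information-theoretic. We have not made the estimator efficient or its constants practical. The rare-type example shows that its assumption must come from knowledge of the domain. When both classifiers are Bayes optimal under $H_1$ and $r\ge3$, we locate the exponent only between $2r-3$ and $2r-2$.

# Supplementary Material

## A Preliminaries and Notation

Norms are Euclidean or Frobenius, and $\langle\cdot,\cdot\rangle$ is bilinear. We write $\operatorname{osc}f=\max f-\min f$. Constants $C_R$ may also depend on $R$.

A *node* $u$ is a type of some candidate, and carries $w_u,p_u,\tau_u$. For a set of nodes with real coefficients $c_u$ and a center $o$, define the *block-moment norm*

$$M=\sup\Big|\sum_uc_u\prod_{b=1}^s\langle a_b,p_u-o\rangle\Big|.$$

The supremum is over $0\le s\le3r$ and real vectors $a_b$ with disjoint supports and $\|a_b\|\le1$. Moving the center a bounded distance changes $M$ by at most a constant factor.

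**Lemma 1** (Newton Expansion). *Let $v_1,\dots,v_L$ be the nodes, with $L\le3r$. Let $\Phi(p)=\prod_i\phi_i(p_i)$ have complex affine factors and no zero on the convex hull of their points. Put $a=\nabla\Phi/\Phi$. Then*

$$\sum_uc_u\Phi(p_u)=\sum_{s=0}^{L-1}\frac{s^s}{s!}\,\mathbb E\Big[\Phi(q)\sum_uc_u\prod_{b=1}^s\langle a(q)|_{I_b},p_u-p_{v_b}\rangle\Big].\tag{2}$$

*In term $s$, the point $q$ is a uniformly random convex combination of $p_{v_1},\dots,p_{v_{s+1}}$. Independently, each coordinate is assigned uniformly to one of $I_1,\dots,I_s$. We take $0^0=1$.*

*If all points are within $R$ of $o$, term $s$ has modulus at most $C_RM\max_q|\Phi(q)|\,\|a(q)\|^s$.*

*Proof.* The Kergin–Micchelli formula [12, 13] states that, for smooth $\Phi$, the polynomial

$$p\mapsto\sum_{s=0}^{L-1}\frac1{s!}\,\mathbb E\,D^s\Phi(q)[p-p_{v_1},\dots,p-p_{v_s}]$$

equals $\Phi$ at all $L$ points, repetitions allowed. Since the factors are affine,

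$$D^s\Phi(q)[y_1,\dots,y_s]=\Phi(q)\sum_{i_1,\dots,i_s\text{ distinct}}\ \prod_ba_{i_b}(q)\,y_{b,i_b}.$$

The event that $i_b\in I_b$ for all $b$ has probability $s^{-s}$ for distinct indices, and probability $0$ otherwise. This gives (2). For the bound, write $p_u-p_{v_b}=(p_u-o)-(p_{v_b}-o)$, split $a$ into real and imaginary parts, and expand. ∎

**Lemma 2** (Clusters). *Any set of at most $3r$ nodes can be partitioned into clusters of diameter at most $C$ with the following property. For all real coefficients, the block-moment norm of each cluster, centered at any point of its convex hull, is $O(H)$, where*

$$H=\sup_{a\in\mathbb R^k,\ \|a\|\le1}\Big|\sum_uc_u\mathbb E_{p_u}e^{\mathrm i\langle a,G\rangle}\Big|$$

*and the sum runs over all nodes.*

*Proof.* First consider one cluster $K$ of diameter at most $R$. Let $o_K$ be one of its points and $M_K$ its norm. Put

$$F_K(a)=\sum_{u\in K}c_u\mathbb E_{p_u}e^{\mathrm i\langle a,G-o_K\rangle},\qquad a\in\mathbb C^k.$$

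Let $U_K$ be the supremum of $|F_K|$ over complex $\|a\|\le1/2$, and $W_K$ its supremum over real $\|a\|\le3/8$.

For $\|a\|\le1/2$, the function $\Phi(p)=\mathbb E_pe^{\mathrm i\langle a,G-o_K\rangle}$ is a product of affine factors. On the hull it has no zero, $\|\nabla\Phi/\Phi\|\le2$, and $|\Phi|\le C_R$ by Hoeffding's lemma. Lemma 1 gives $U_K\le C_RM_K$.

Conversely, a block moment is, up to a power of $\mathrm i$, the derivative $\partial_{t_1}\cdots\partial_{t_s}F_K(\sum_bt_ba_b)$ at zero. Cauchy's estimate therefore bounds $M_K$ by a constant times the supremum of $|F_K|$ over complex $\|a\|\le1/8$. For such $a$, apply the two-constants theorem to $\zeta\mapsto F_K(\operatorname{Re}a+\zeta\operatorname{Im}a)$ on the upper half of $|\zeta|\le2$. It gives $|F_K(a)|\le W_K^\alpha U_K^{1-\alpha}$ for an absolute $\alpha\in(0,1)$. Combining the two bounds,

$$M_K+U_K\le C_RW_K.$$

By Cauchy's estimate again, $F_K$ is $C_RW_K$-Lipschitz on the real ball of radius $7/16$.

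Now suppose all clusters have diameter at most $R$ and their centers are at least $R'$ apart. Choose $K$ with the largest $W_K$, attained at $a_0$. For $K'\ne K$, set $h_{K'}=\pi(o_{K'}-o_K)/\|o_{K'}-o_K\|^2$. Let $h$ be the sum of a uniformly random subset of these vectors. Then $\|h\|\le3\pi r/R'$, and $\mathbb E e^{\mathrm i\langle h,o_{K'}-o_K\rangle}=0$ for every $K'\neq K$.

The function $\sum_{K'}e^{\mathrm i\langle a,o_{K'}-o_K\rangle}F_{K'}(a)$, summed over all clusters, has modulus at most $H$ on the real unit ball. Averaging it at $a=a_0+h$ gives $H\ge W_K-C_RW_K/R'$, provided $\|h\|\le1/16$. Hence $W_K\le2H$ once $R'$ exceeds a threshold $\vartheta(R)$.

To construct the partition, start with singletons and $R=1$. Whenever two centers are within $\vartheta(R)$, merge their clusters and replace $R$ by $2R+\vartheta(R)$. There are fewer than $3r$ merges, so the final $R$ is bounded. ∎

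Means and covariances under a candidate $Q$ are taken over its nodes, with weights $w_u$. We use the identity

$$\operatorname{Cov}_Q(f,f')=\sum_{\{u,v\}\subseteq Q}w_uw_v\,(f(u)-f(v))(f'(u)-f'(v)).\tag{3}$$

**Lemma 3** (Exchange). *Let $\Gamma$ be a set of $L+1\ge3$ nodes containing all nodes of a candidate $Q$, and let $|c_u|\le2$. Let $f_1,\hat f_1,f_2,\dots,f_L$ be real functions on $\Gamma$, and write $\lambda(f)=\sum_uc_uf(u)\prod_{b\ge2}f_b(u)$. Put $h=\theta\hat f_1$, where $\theta\in[0,1]$ is the largest value with $\operatorname{osc}h\le\operatorname{osc}f_1$.*

*Suppose that, for $f\in\{f_1,h\}$ and every ordering $u,v_1,\dots,v_L$ of $\Gamma$,*

$$\Big|\lambda(f)-c_u\,(f(u)-f(v_1))\prod_{b\ge2}(f_b(u)-f_b(v_b))\Big|\le\mathcal E.\tag{4}$$

*Suppose also that either $\theta<1$, or $r\ge3$ and*

$$|\operatorname{Cov}_Q(f_1-\hat f_1,f_2)|\prod_{b\ge3}\operatorname{osc}f_b\le\mathcal E.\tag{5}$$

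*Then $|\lambda(f_1)|\le2|\lambda(h)|+C\mathcal E$.*

*Proof.* Suppose some pair $u\neq v$ has $|h(u)-h(v)|\ge\frac12|f_1(u)-f_1(v)|$. Applying (4) to both functions with $v_1=v$ proves the claim. Such a pair exists when $\theta<1$, because then the two oscillations are equal.

Otherwise $h=\hat f_1$, and each increment of $f_1-\hat f_1$ has the sign of the corresponding increment of $f_1$ and at least half its size. We may assume $|\lambda(f_1)|>\mathcal E$. Write $s_{uv}=(f_1(u)-f_1(v))(f_2(u)-f_2(v))$.

For distinct $u,v,v'$, apply (4) to two orderings that begin $u,v,v'$ and $u,v',v$ and continue identically. Both products have the sign of $\lambda(f_1)$. Multiplying them gives

$$\varrho^2s_{uv}s_{uv'}\ge(|\lambda(f_1)|-\mathcal E)^2>0,\qquad\varrho=c_u\prod_{b\ge3}(f_b(u)-f_b(v_b)).$$

So all the $s_{uv}$ have the same sign. Now take $u,v,v'$ in $Q$. By (3) and the AM–GM inequality,

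$$|\operatorname{Cov}_Q(f_1-\hat f_1,f_2)|\ge\tfrac{\kappa^2}2(|s_{uv}|+|s_{uv'}|)\ge\kappa^2\sqrt{s_{uv}s_{uv'}}.$$

Multiplying by $|\varrho|$ and using (5) gives $|\lambda(f_1)|-\mathcal E\le2\mathcal E/\kappa^2$. ∎

## B Proofs

### B.1 Lower Bounds in Theorems 1 and 2

For odd $N\ge3$, let $\xi=\pm\cos(2\pi V/N)$ under $\mathbb E_\pm$, with $V$ uniform on $\{0,\dots,N-1\}$. It has mean zero and takes $(N+1)/2$ values, each with probability at least $1/N$. The moment $\mathbb E_+\xi^j$ is the probability that a sum of $j$ random signs is divisible by $N$. Hence $\mu_j=\mathbb E_+\xi^j-\mathbb E_-\xi^j$ satisfies

$$0\le\mu_j\le2,\qquad\mu_j=0\ \text{ if $j$ is even or $j<N$},\qquad\mu_N=2^{2-N}.$$

Take $N=2r-1$ and use $\xi$ as the type. Define $P_\pm$ as follows. Given $\xi$, each sign $2G_i-1$ has mean $\rho\xi$, where $0\le\rho\le1/2$. Set $X=x^*$. Then $Z=z_g(X,Y)\in\{\pm1\}$ does not depend on $g$ and determines $Y$. Give $Z$ conditional mean $\alpha_0+\alpha_1\xi$, where $\alpha_1\ge0$ and $|\alpha_0|+\alpha_1<1$. Both distributions lie in $\mathcal P$.

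The posterior of $\xi$ in group $g$ is its posterior in group $0$, reweighted by the nondecreasing function $((1+\rho\xi)/(1-\rho\xi))^{\sum_ig_i}$. The least gain is therefore in group $0$:

$$\gamma_\pm=\alpha_0+\alpha_1m_\pm,\qquad m_\pm=\frac{F_\pm}{D_\pm}=\frac{\mathbb E_\pm[\xi(1-\rho\xi)^k]}{\mathbb E_\pm(1-\rho\xi)^k}.\tag{6}$$

With respect to the uniform measure on $\{\pm1\}^{k+1}$, the signs and $Z$ have density

$$f_\pm(s,z)=\mathbb E_\pm\Big[(1+z(\alpha_0+\alpha_1\xi))\prod_i(1+\rho\xi s_i)\Big].$$

Parseval's identity gives

$$\|f_+-f_-\|_2^2=\sum_{j=0}^k\binom kj\rho^{2j}\big[\mu_j^2+(\alpha_0\mu_j+\alpha_1\mu_{j+1})^2\big].\tag{7}$$

Apply Jensen's inequality, and bound the logarithm of each factor below by its chord on $\xi\in[-1,1]$. Since $\xi$ has mean zero,

$$f_\pm\ge f_{\min}=\big((1-|\alpha_0|)^2-\alpha_1^2\big)^{1/2}(1-\rho^2)^{k/2}.$$

Subadditivity of the squared Hellinger distance now yields

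$$\mathrm{TV}(P_+^n,P_-^n)^2\le n\int(\sqrt{f_+}-\sqrt{f_-})^2\le\frac{n\|f_+-f_-\|_2^2}{4f_{\min}}.\tag{8}$$

Suppose $k\ge\ell$, and set $\rho=t/k$ with $0<t\le c$. The binomial theorem gives

$$F_+-F_-=\sum_{j\text{ even}}\binom kj\rho^j\mu_{j+1}\ge\binom k\ell\rho^\ell\mu_N\gtrsim t^\ell,\qquad|D_+-D_-|\lesssim t^{\ell+1}.$$

Therefore $m_+-m_-=(F_+-F_--m_-(D_+-D_-))/D_+\gtrsim t^\ell$.

Choose $\alpha_1=1/4$ and $\alpha_0=-(m_++m_-)/8$. Then $\gamma_+=-\gamma_-\gtrsim t^\ell$ and $f_{\min}\ge1/2$. The terms $j<\ell$ of (7) vanish, so (7) is $O(t^{2\ell}/k^\ell)$. For $\epsilon\le\epsilon_0$, taking $t^\ell=C\epsilon$ gives

$$\gamma_+\ge\epsilon,\qquad\gamma_-\le-\epsilon,\qquad\mathrm{TV}(P_+^n,P_-^n)^2\lesssim n\epsilon^2/k^\ell.$$

If $k<\ell$, then $k^\ell$ is bounded, and the same conclusions hold with $\rho=\alpha_1=0$ and $\alpha_0=\pm\epsilon$.

Every test has total error at least $1-\mathrm{TV}$, which proves Theorem 1(ii). Le Cam's two-point bound with $\epsilon=\min\{\epsilon_0,c\sqrt{k^\ell/n}\}$ proves the lower bound in Theorem 2. ∎

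### B.2 Proof of Corollary 1

Use B.1 with $N=5$, $k=128$, $\rho=1/64$, $\alpha_0=0.237$ and $\alpha_1=1/3$. Evaluating (6) gives $m_+>-0.6801$ and $m_-<-0.7124$. Thus $\gamma_+>0.01$ and $\gamma_-<0$.

In (7), the term $j=4$ is below $6.6\times10^{-11}$ and the term $j=5$ is below $3.8\times10^{-12}$. The remaining terms sum to less than $10^{-11}$. Also $f_{\min}>0.67$. By (8), $\mathrm{TV}^2<0.24$, so $\mathrm{TV}<1/2$. For larger $k$, append independent fair attributes. ∎

### B.3 Proof of Proposition 1

Let $W$ be a fair bit. If $W=1$, draw $\xi$ as in B.1 with $N=2r-3$. If $W=0$, set $\xi=-1$. The pair $(W,\xi)$ takes $r$ values and serves as the type. For $i\ge2$, give $2G_i-1$ mean $\rho\xi$, where $\rho=t/(k-1)$ and $0<t\le c$.

For these attributes, the likelihood ratio of $W=1$ to $W=0$ is

$$L_\pm(s)=\mathbb E_\pm\prod_{i\ge2}\frac{1+\rho\xi s_i}{1-\rho s_i}.$$

Its maximum is attained when all $s_i=1$ and equals $L_\pm^*=1+t+O(t^2)$. Its minimum is $1-t+O(t^2)$. The binomial theorem gives $L_+^*-L_-^*\gtrsim t^N$. Put $L_0=(L_+^*L_-^*)^{1/2}$, and set

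$$\Pr(G_1=0\mid W=0)=\tfrac34,\qquad\Pr(G_1=0\mid W=1)=\tfrac3{4L_0}.$$

Let $X$ be an independent fair bit and $Y=\mathbf 1[X=W]$. The resulting laws $P_\pm$ lie in $\mathcal P$.

Take $h_0=0$ and $h_p(x,g)=\mathbf 1[x=g_1]$. Since $Y$ is fair and independent of $X$, the classifier $h_0$ is Bayes optimal. Moreover $\Delta_g=\Pr(W=g_1\mid G=g)-1/2$.

If $g_1=1$, the posterior odds of $W=1$ are $(4-3/L_0)L_\pm(s)\ge1+2t-O(t^2)$. If $g_1=0$, they are $L_\pm(s)/L_0$, which is at most $1-ct^N$ under $P_-$. So under $P_-$ we have $\gamma\gtrsim t^N$, and $h_p$ is Bayes optimal. Under $P_+$, the group $(0,1,\dots,1)$ has odds above $1$, so $\gamma<0$.

The two laws differ only in the distribution of $G_2,\dots,G_k$ given $W=1$. By (7) and (8) with $\alpha_0=\alpha_1=0$, we get $\mathrm{TV}(P_+^n,P_-^n)^2\lesssim nt^{2N}/k^N$. Taking $t^N=C\epsilon$ completes the proof. ∎

### B.4 Upper Bounds in Theorems 1 and 2

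Let $A$ be the true candidate, $\tilde A$ the pilot and $B$ the output. Put

$$\eta=S_1(A)/\sqrt k+S_2(A),\qquad\delta=\sqrt k\,\eta.$$

By the definitions of the two minimizers, $S_1\le\delta$ for all three candidates, and $S_2\le\eta$ for $A$ and $B$.

**Step 1: Sampling error.** Fix $g$ and let $n_1$ be the size of the first half. Apply symmetrization and the contraction principle to the real and imaginary parts in $S_1(A)$. The expected supremum over $a$ is at most a constant times

$$n_1^{-1/2}+\mathbb E\Big\|n_1^{-1}\sum_s\varepsilon_sG^{(s)}\Big\|\lesssim\sqrt{k/n},$$

where the $\varepsilon_s$ are random signs and the $G^{(s)}$ are the sampled groups. The bounded differences inequality and a union bound over the $2^k+1$ indices give $\mathbb E S_1(A)^2\lesssim k/n$.

Now condition on the first half. Given the type, $z_g$ and the blocks are independent, so $\hat T$ is unbiased for $T_A$. Each $\Pi_b$ has rank at most $r$, so $\mathbb E_{p_j}\|\Pi_b(G-o)\|^2\le\|p_j-o\|^2+r$. It follows that $\mathbb E S_2(A)^2\lesssim1/n$. Thus $\mathbb E\eta^2\lesssim1/n$.

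It remains to prove the deterministic bound

$$|\Delta_g^A-\Delta_g^B|\lesssim k^{r-1}\eta\qquad\text{for every }g.\tag{9}$$

This gives the upper bound in Theorem 2. Accepting $H_1$ when $\min_g\hat\Delta_g\ge\epsilon/2$ then gives Theorem 1(i), by Markov's inequality.

Gains are bounded, so in proving (9) we may assume $k^{r-1}\eta\le c$. In particular, $\sqrt k\,\delta\le c$ and $\delta^2\le\eta$. The remaining steps treat $A$ and $B$ symmetrically.

**Step 2: Reduction to one cluster.** Fix $g$, and abbreviate $\Phi=\Phi_g$, $\tau_u=\tau_u(g)$ and $\Delta^Q=\Delta_g^Q$. Let $\Omega$ be the $2r$ nodes of $A$ and $B$. Set $\omega_u=w_u$ on $A$ and $\omega_u=-w_u$ on $B$. Write $D_Q=\sum_{u\in Q}w_u\Phi(p_u)$ and $\Phi_{\max}=\max_{u\in\Omega}\Phi(p_u)$, so that $\max(D_A,D_B)\ge\kappa\Phi_{\max}$. Define

$$\Lambda(\nu)=\sum_{u\in\Omega}\omega_u(\tau_u-\nu)\Phi(p_u)=D_A(\Delta^A-\nu)-D_B(\Delta^B-\nu).$$

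Evaluating at $\nu=\Delta^A$ and $\nu=\Delta^B$ shows that (9) follows if

$$|\Lambda(\nu)|\lesssim k^{r-1}\eta\,\Phi_{\max}\tag{10}$$

at both values. Since $\Lambda$ is affine, it suffices to prove (10) for $\nu=\tau_v$, for each $v\in\Omega$.

The vector $a=\nabla\log\Phi$ has entries at most $1/\kappa$ in modulus, and the Hessian of $\log\Phi$ has operator norm at most $\kappa^{-2}$. So on a set of bounded diameter, for a convex combination $q=\sum_ut_up_u$,

$$\log\Phi(q)\le\sum_ut_u\log\Phi(p_u)+C,\qquad\langle a(q),p_u-p_v\rangle=\log\frac{\Phi(p_u)}{\Phi(p_v)}+O(1).\tag{11}$$

Apply Lemma 2 to the nodes of all three candidates. For any two of them and any $g'\in\mathcal G\cup\{\star\}$, give their nodes the coefficients $w_u\tau_u(g')$ and $-w_u\tau_u(g')$ respectively, and give the third candidate's nodes coefficient zero. Every cluster then has block-moment norm $O(\delta)$. Taking $g'=\star$ and $s=0$ shows that the three candidates give each cluster the same weight up to $O(\delta)<\kappa$. Every cluster therefore contains a node of each candidate.

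If there are at least two clusters, each contains at most $2r-2$ nodes of $\Omega$. Lemma 1 and (11) bound its contribution to $\Lambda(\nu)$ by $Ck^{(2r-3)/2}\delta\,\Phi_{\max}$, which proves (10). From now on there is one cluster, so all nodes lie within $C$ of $o$.

**Step 3: Consequences of the fit.** Fix the blocks $\chi$. A *view* on block $b$ is a function $f(u)=\langle y,p_u-o\rangle$, where $y$ is supported on $I_b$ and $\|y\|\le1$. It is *measured* if $y=\Pi_by$. A *mark* is a linear combination of the functions $u\mapsto\tau_u(g')$ whose coefficients have absolute sum at most $r+1$. It is *measured* if it uses only $g'\in\mathcal S\cup\{\star\}$. We regard marks as belonging to an extra block $0$. Views and marks are bounded by $C$, and satisfy four facts.

- **(F1)** A product of views and marks from distinct blocks has the same mean under all three candidates, up to $O(\delta)$. This is the block-moment bound of Step 2.
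- **(F2)** For a measured mark $\psi$ and measured views $f_1,\dots,f_\ell$, we have $|\sum_u\omega_u\psi(u)\prod_bf_b(u)|\lesssim\eta_\chi$, where $\eta_\chi=\sum_{g'\in\mathcal S\cup\{\star\}}\|T_A(\chi,g')-T_B(\chi,g')\|$. The bound on $S_2$ gives $\mathbb E_\chi\eta_\chi\lesssim\eta$.
- **(F3)** Each view $f$, and the mark $f=\tau$, has a measured substitute $\hat f$ that agrees with it on the pilot's nodes. For views, replace $y$ by $\Pi_by$. For $\tau$, use the spanner. By (F1), under $A$ and under $B$, the difference $f-\hat f$ has mean $O(\delta)$ and has covariance $O(\delta)$ with any view or mark from another block.
- **(F4)** Views have mean zero under the pilot, and so mean $O(\delta)$ under $A$ and $B$. Hence $\max_\Omega|f|\lesssim\operatorname{osc}_{\Omega'}f+\delta$ whenever $\Omega'$ omits one node of $\Omega$. Indeed, $\Omega'$ contains a whole candidate, whose mean controls the values on $\Omega'$. The other candidate's mean then controls the omitted value.

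**Step 4: The top moment.** Fix $v_0\in\Omega$. If $r=2$, write $\beta_Q=\operatorname{osc}_Q\tau$, name the candidates so that $\beta_A\le\beta_B$, and require $v_0\in A$. Let $\Omega'=\Omega\setminus\{v_0\}$ and $c_u=\omega_u(\tau_u-\tau_{v_0})$. For views $f_b$ on blocks $b=1,\dots,\ell$, set

$$\lambda=\sum_{u\in\Omega'}c_u\prod_bf_b(u),\qquad\sigma=\max_b\operatorname{osc}_{\Omega'}f_b,\qquad\mathcal E=\eta_\chi+\delta(\sigma+\delta).$$

We claim that

$$|\lambda|\lesssim\mathcal E.\tag{12}$$

For any ordering $u,v_1,\dots,v_\ell$ of $\Omega'$,

$$c_u\prod_b(f_b(u)-f_b(v_b))=\sum_{u'\in\Omega'}c_{u'}\prod_b(f_b(u')-f_b(v_b))=\lambda+O(\delta(\sigma+\delta)).\tag{13}$$

The first equality holds because all other summands vanish. For the second, expand the product. Each term other than $\lambda$ contains a factor $f_b(v_b)=O(\sigma+\delta)$ by (F4), and a moment that is $O(\delta)$ by (F1). So (4) holds with error $C\mathcal E$ for all views of oscillation at most $\sigma$.

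*Exchanging the views.* We replace each $f_b$ in turn by the measured view $\theta\hat f_b$ of Lemma 3, with $\Gamma=\Omega'$. This does not increase oscillations. If $r\ge3$, then $\ell\ge4$, and (F3) bounds the left side of (5) by $C\delta\sigma$. So Lemma 3 applies.

If $r=2$, Lemma 3 applies when $\theta<1$. When $\theta=1$, let $e=f_b-\hat f_b$ and $u\in Q$. The means of $\tau$ under $A$ and $B$ agree up to $O(\delta)$, so our choice of $v_0$ gives $|c_u|\lesssim\beta_Q+\delta$. By (F3) and (3),

$$|e(u)|\lesssim\operatorname{osc}_Qe+\delta,\qquad\beta_Q\operatorname{osc}_Qe\lesssim\delta.$$

Thus $|c_ue(u)|\lesssim\delta$, and the replacement changes $\lambda$ by $O(\delta(\sigma+\delta))$.

It therefore suffices to prove (12) for measured views. For these, (F2) gives $\sum_u\omega_u\prod_bf_b(u)=O(\eta_\chi)$. What remains is to bound $\sum_u\omega_u\tau_u\prod_bf_b(u)$.

*Exchanging the mark.* If $r\ge3$, apply Lemma 3 with $\Gamma=\Omega$, coefficients $\omega_u$, functions $\tau,f_1,\dots,f_\ell$ and substitute $\hat\tau$. To check (4), expand as in (13). The term that omits only the mark is $O(\eta_\chi)$ by (F2). Terms that omit a view are $O(\delta(\sigma+\delta))$. Condition (5) follows from (F3) and (F4). The lemma replaces $\tau$ by the measured mark $\theta\hat\tau$, and (F2) proves (12).

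If $r=2$, then (F3), (F4) and (3) give $|(\tau_u-\hat\tau_u)f_1(u)|\lesssim\delta$ at every node of $\Omega$. Replacing $\tau$ by $\hat\tau$ costs $O(\delta(\sigma+\delta))$, and (F2) again proves (12).

**Step 5: Interpolation.** Apply Lemma 1 to $\Lambda(\tau_{v_0})$ on the $\ell+1$ nodes of $\Omega'$. The terms with $s<\ell$ total

$$O(k^{(\ell-1)/2}\delta\,\Phi_{\max})=O(k^{r-1}\eta\,\Phi_{\max}).$$

In the term $s=\ell$, use the views $f_b(u)=\kappa k^{-1/2}\langle a(q)|_{I_b},p_u-o\rangle$. By (12) and (13), this term is at most

$$Ck^{r-1}\,\mathbb E_q\big[\Phi(q)\,\mathbb E_\chi\mathcal E\big]$$

in modulus. Let $t=\operatorname{osc}_{\Omega'}\log\Phi$. Over the random blocks, $\langle a(q)|_{I_b},p_u-p_v\rangle$ has mean $\langle a(q),p_u-p_v\rangle/\ell$ and variance at most $\kappa^{-2}\|p_u-p_v\|^2\lesssim1$. So (11) gives $\mathbb E_\chi\sigma\lesssim(1+t)/\sqrt k$, and hence $\mathbb E_\chi\mathcal E\lesssim\eta(1+t)$.

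The weight that $q$ places on the node with the least $\Phi$ has density at most $\ell$. By (11), $\mathbb E_q\Phi(q)\lesssim\Phi_{\max}/(1+t)$. The factors $1+t$ cancel, which proves (10) at $\nu=\tau_{v_0}$. For $r\ge3$, the node $v_0$ was arbitrary, and (9) follows.

**Step 6: Two types.** Let $r=2$ and $\varepsilon=k\eta$. We have proved (10) at the two values of $\tau$ on $A$. Taking a convex combination, and then a difference, gives

$$D_B|\Delta^A-\Delta^B|\lesssim\varepsilon\Phi_{\max},\qquad\beta_A|D_A-D_B|\lesssim\varepsilon\Phi_{\max}.$$

If $D_B\ge D_A/2$, the first inequality proves (9). Otherwise the second gives $\beta_A\lesssim\varepsilon$.

Let $\bar\tau_Q$ be the mean of $\tau$ under $Q$. We have $|\Delta^A-\bar\tau_A|\le\beta_A$ and $|\bar\tau_A-\bar\tau_B|\lesssim\delta$. It remains to show that $|\Delta^B-\bar\tau_B|\lesssim\varepsilon$.

Let $d_Q$ be the difference between the two attribute vectors of $Q$, let $\varpi_Q$ be the product of its two weights, and put $t_Q=|\langle a(o),d_Q\rangle|$. For every unit vector $y$, the covariance of $\tau$ with $\langle y,p_u-o\rangle$ agrees under $A$ and $B$ up to $O(\delta)$. By (3),

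$$\beta_B\|d_B\|\lesssim\varepsilon,\qquad\beta_Bt_B\lesssim\beta_At_A+\varepsilon.\tag{14}$$

Apply (12) to the views $f_b(u)=\kappa k^{-1/2}\langle a(o)|_{I_b},p_u-o\rangle$ for both choices of $v_0\in A$. Subtract the two sums and average over $\chi$. The mean of $\langle a(o),p_u-o\rangle$ is $O(\sqrt k\,\delta)=O(1)$ under both candidates. Therefore

$$\mathbb E_\chi\sum_u\omega_uf_1(u)f_2(u)=\frac{\kappa^2}{4k}\big(\varpi_At_A^2-\varpi_Bt_B^2+O(1)\big),$$

and, as in Step 5, $\mathbb E_\chi\mathcal E\lesssim\eta(1+t_A+t_B)$. Together these give

$$\beta_A\big|\varpi_At_A^2-\varpi_Bt_B^2+O(1)\big|\lesssim\varepsilon(1+t_A+t_B).$$

If $t_A\ge C(1+t_B)$ for a large enough $C$, this yields $\beta_At_A\lesssim\varepsilon$. If not, $\beta_At_A\lesssim\varepsilon(1+t_B)$ because $\beta_A\lesssim\varepsilon$. In both cases (14) gives $\beta_B\min\{1,t_B\}\lesssim\varepsilon$.

Finally, the log-likelihood ratio of the two types of $B$ at $g$ is at most $t_B+C\|d_B\|$ in modulus, by the Hessian bound in Step 2. A posterior weight differs from its prior by at most this amount, and by at most $1$. Hence

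$$|\Delta^B-\bar\tau_B|\lesssim\beta_B\big(\min\{1,t_B\}+\|d_B\|\big)\lesssim\varepsilon.$$

This proves (9) for $r=2$ and completes the proof. ∎
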